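\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\wh}{\widehat}
\newcommand{\ep}{\varepsilon}
\newcommand{\dX}{d_{\mathbb{X}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the excess risk bound for heavy-tailed losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brownlees, Joly and Lugosi bounded the excess risk of the function that
minimizes Catoni's mean estimator over a class of losses with bounded
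variance. We give a short, self-contained proof of their theorem. Its only
probabilistic tools are Markov's inequality and the union bound. The proof
also gives more: it controls the estimator uniformly over the class, and it
removes the logarithmic confidence factor from the complexity term. Their
companion bound for the empirical distance follows from the same argument
by symmetrization.
\end{abstract}

\section{Introduction}

When losses have heavy tails, a few observations can dominate a sample
average, and a learning procedure that minimizes such averages is unreliable.
Brownlees, Joly and Lugosi \cite{BJL} showed that one may minimize the robust
mean estimator of Catoni \cite{Cat} instead, and bounded the resulting excess
risk by Talagrand's chaining functionals. This paper gives a simpler proof of
their result.

The setting is the following. Let $X,X_1,\ldots,X_n$ be independent random
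variables with common law $P$ on a measurable space $\X$, and let $\F$ be a
class of square-integrable real functions on $\X$. The \emph{risk} of $f\in\F$
is $m_f=\EXP f(X)$, and $m^*=\inf_{f\in\F}m_f$. Catoni's \emph{truncation
function} is
\[
\phi(x)=\sign(x)\log\bigl(1+|x|+x^2/2\bigr).
\]
Given $\alpha>0$, \emph{Catoni's estimator} $\wh\mu_f$ of $m_f$ is the zero
of the continuous, strictly decreasing function
\[
\wh r_f(\mu)=\frac1{n\alpha}\sum_{i=1}^n\phi\bigl(\alpha(f(X_i)-\mu)\bigr).
\]
Let $\wh f$ minimize $\wh\mu_f$ over $\F$; as in \cite{BJL}, we assume that a
minimizer exists. Because $\wh\mu_{\wh f}\le\wh\mu_f$ for all $f\in\F$, the
\emph{excess risk} satisfies
\begin{equation}\label{eq:basic}
m_{\wh f}-m^*\le2\sup_{f\in\F}|\wh\mu_f-m_f|.
\end{equation}

In \cite{BJL}, inequality (\ref{eq:basic}) is used only for finite classes.
For a general class, all the functions $\wh r_f$ are evaluated at one point
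near $m^*$ and compared with $\wh r_{f^*}$, where $f^*$ minimizes the risk.
That route needs Catoni's deviation theorem, a population version of the
estimator, and the roots of two quadratic envelopes. The remaining empirical
process is then bounded by Bernstein's inequality and chaining in an Orlicz
norm.

We bound the right-hand side of (\ref{eq:basic}) directly. Evaluating each
$\wh r_f$ at a fixed distance from its own mean $m_f$ puts all functions on an
equal footing, so no comparison with $f^*$ is needed. The main observation is
that the two inequalities
\[
e^{\phi(x)}\le1+\phi(x)+\tfrac34x^2\quad(x\in\R),
\qquad\qquad e^x\le1+x+x^2\quad(|x|\le1)
\]
have the same form. Hence the same application of Markov's inequality controls
the heavy-tailed first term of a chain and each of its bounded links.

\begin{rem}[Related work]
Locating $\wh\mu_f$ by the sign of $\wh r_f$, and controlling that sign
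through $e^{\phi}$, are ideas of Catoni \cite{Cat}. The closest uniform
argument is due to Minsker \cite{Min}, who tests the sign at a fixed distance
from $m_f$ for all $f$ at once and obtains an additive confidence term; see
Mathieu and Minsker \cite{MM} for consequences in risk minimization. His proof
applies a Talagrand-type concentration inequality and requires a bounded
truncation function, which excludes $\phi$. Fang, Li and Samorodnitsky
\cite{FLS} carry the argument of \cite{BJL} over to losses of infinite
variance. Li and Wang \cite{LW} study uniform deviations of Catoni's estimator
under a different hypothesis, a bracketing condition on the errors
$\wh\mu_f-m_f$ themselves.

The chaining step is not new. Chaining along the common refinement of two
sequences of partitions is Talagrand's method \cite{Tal}, and starting at a
level set by the confidence appears in Dirksen \cite{Dir}. Bartl and Mendelson
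\cite{BM} use such a start to construct a different uniform mean estimator,
which takes an admissible sequence as input. We prove the version we need in
full.
\end{rem}

Section~\ref{sec:results} states the results and Section~\ref{sec:proofs}
proves them. Section~\ref{sec:app} illustrates the improved bound on $k$-means
clustering. The Appendix contains the proof of the chaining lemma.

\section{Main results}\label{sec:results}

Write $Ph=\EXP h(X)$ and $P_nh=\frac1n\sum_{i=1}^nh(X_i)$. Three distances on
$\F$ enter the bounds:
\[
d(f,f')=\sqrt{P(f-f')^2},\qquad
D(f,f')=\sup_{x\in\X}|f(x)-f'(x)|,\qquad
\dX(f,f')=\sqrt{P_n(f-f')^2}.
\]
A sequence $(\A_k)_{k\ge0}$ of successively finer partitions of a
pseudometric space $(T,\rho)$ is \emph{admissible} if $\A_0=\{T\}$ and $\A_k$
has at most $2^{2^k}$ cells.\footnote{This is the convention of \cite{Tal}.
The definition printed in \cite{BJL} would also allow two cells at level $0$.
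The proof of Theorem~\ref{thm:main} is valid under either reading.} With
$A_k(s)$ the cell of $\A_k$ containing $s$, Talagrand's functionals are
\[
\gamma_\beta(T,\rho)=\inf_{(\A_k)\text{ admissible}}\ \sup_{s\in T}\
\sum_{k\ge0}2^{k/\beta}\diam_\rho A_k(s),\qquad\beta=1,2.
\]

\begin{theorem}\label{thm:main}
Let $\alpha,v>0$ and $\delta\in(0,1/3)$, and suppose that $\Var f(X)\le v$ for
every $f\in\F$. Set
\[
B=4\alpha v+\frac{12\log(\delta^{-1})}{n\alpha}
+48\biggl(\frac{\gamma_2(\F,d)}{\sqrt n}+\frac{\gamma_1(\F,D)}{n}\biggr).
\]
If $B\le1/\alpha$, then, with probability at least $1-2\delta$,
\begin{equation}\label{eq:conclusion}
m_{\wh f}-m^*\le2\sup_{f\in\F}|\wh\mu_f-m_f|\le B.
\end{equation}
\end{theorem}

The second bound does not involve $D$. For it we make the customary
assumption, implicit in \cite{BJL}, that $\gamma_2(\F,\dX)$ and the suprema in
the proof are measurable.

\begin{theorem}\label{thm:emp}
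Let $\F,\alpha,v,\delta$ be as in the first sentence of
Theorem~\ref{thm:main}, and let $\Gamma_\delta$ satisfy
$\PROB\{\gamma_2(\F,\dX)>\Gamma_\delta\}\le\delta/8$. Set
\[
B=4\alpha v+\frac{12\log(\delta^{-1})}{n\alpha}
+272\max(\Gamma_\delta,\diam_d\F)\sqrt{\frac{\log(\delta^{-1})}{n}}.
\]
If $B\le1/\alpha$, then (\ref{eq:conclusion}) holds with probability at least
$1-3\delta$.
\end{theorem}

The main theorem of \cite{BJL}, Theorem~1 there, concerns nonnegative
functions. It asserts that $m_{\wh f}-m^*\le B'$ with probability at least
$1-3\delta$ whenever $B'\le1/\alpha$, where
\[
B'=6\biggl(\alpha v+\frac{2\log(\delta^{-1})}{n\alpha}\biggr)
+L\log(2\delta^{-1})
\biggl(\frac{\gamma_2(\F,d)}{\sqrt n}+\frac{\gamma_1(\F,D)}{n}\biggr)
\]
and $L$ is a universal constant. For $L=27$ we have
$L\log(2\delta^{-1})>27\log6>48$, so the quantity $B$ of
Theorem~\ref{thm:main} is at most $B'$. Thus Theorem~\ref{thm:main} has a
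weaker hypothesis and a stronger conclusion. In the same way,
Theorem~\ref{thm:emp} implies Theorem~2 of \cite{BJL}, with the constant
$K=272$.

If $\alpha=\sqrt{2\log(\delta^{-1})/(nv)}$, the first two terms of $B$ add up
to $10\sqrt{2v\log(\delta^{-1})/n}$. In Theorem~\ref{thm:main} this
sub-Gaussian term is then the only one that depends on $\delta$. If
$\alpha=\sqrt{2/(nv)}$, a choice that does not require knowing $\delta$, they
add up to $(4+6\log(\delta^{-1}))\sqrt{2v/n}$.

\section{Proofs}\label{sec:proofs}

We may assume that $\alpha=1$. Indeed, $\alpha\wh\mu_f$ is the estimator with
parameter $1$ for the function $\alpha f$, and passing to $\alpha\F$
multiplies $v$ by $\alpha^2$, and all distances and $B$ by $\alpha$. Put
$\ell=\log(\delta^{-1})>1$ and $t=B/2$. In both theorems the hypothesis now
reads
\begin{equation}\label{eq:t}
t=2\Bigl(v+\frac{3\ell}{n}+Q\Bigr)\le\frac12,
\end{equation}
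where $Q$ is one quarter of the last term of $B$.

The function $\phi$ is odd and increasing, and
\[
0\le1-\phi'(x)=\frac{x^2/2}{1+|x|+x^2/2}\le\frac{|x|}2 .
\]
So $\phi$ is $1$-Lipschitz and, for all $x\in\R$,
\begin{equation}\label{eq:phi}
|\phi(x)-x|\le\frac{x^2}4,\qquad
e^{\phi(x)}\le1+x+\frac{x^2}2\le1+\phi(x)+\frac{3x^2}4 .
\end{equation}
The middle inequality is an equality for $x\ge0$. For $x<0$ it follows from
$(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$.

\subsection{From the estimator to an empirical process}

For $f\in\F$, define
\[
y_f=f-m_f-t,\qquad g_f=\phi(y_f),\qquad Z_f=(P_n-P)g_f .
\]
Note that $Py_f=-t$ and $Py_f^2\le v+t^2$. Let $a=\frac34(v+t^2)+3\ell/n$.

\begin{lemma}\label{lem:sign}
If $Z_f\le a+Q$, then $\wh\mu_f\le m_f+t$.
\end{lemma}

\begin{proof}
By the first inequality of (\ref{eq:phi}) and by (\ref{eq:t}),
\[
\wh r_f(m_f+t)=Pg_f+Z_f\le-t+\frac{v+t^2}4+a+Q=t^2-\frac t2\le0 .
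\]
The claim follows since $\wh r_f$ is strictly decreasing.
\end{proof}

The class $-\F$ has the same variances and distances as $\F$, and
$\wh\mu_{-f}=-\wh\mu_f$. Hence the lower bound $\wh\mu_f\ge m_f-t$ is the
upper bound for $-\F$. In view of (\ref{eq:basic}), it remains to show that
\begin{equation}\label{eq:goal}
\PROB\Bigl\{\sup_{f\in\F}Z_f>a+Q\Bigr\}
\end{equation}
is at most $\delta$ for Theorem~\ref{thm:main}, and at most $3\delta/2$ for
Theorem~\ref{thm:emp}.

\subsection{Bounding the values and the increments}

\begin{lemma}\label{lem:tails}
For all $f,f'\in\F$ and $u>0$,
\[
\PROB\{Z_f>a\}\le\delta^3,\qquad
\PROB\Bigl\{Z_f-Z_{f'}>2d(f,f')\sqrt{\frac un}+2D(f,f')\frac un\Bigr\}\le e^{-u}.
\]
\end{lemma}

\begin{proof}
Let $h,w$ be integrable functions with $e^h\le1+h+w$. By independence,
$\EXP e^{nP_nh}=(Pe^h)^n\le e^{n(Ph+Pw)}$, so Markov's inequality gives
\begin{equation}\label{eq:markov}
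\PROB\{(P_n-P)h>Pw+u/n\}\le e^{-u}.
\end{equation}
For the first claim take $h=g_f$ and $w=\frac34y_f^2$, as (\ref{eq:phi})
allows, and $u=3\ell$.

For the second, abbreviate $d=d(f,f')$ and $D=D(f,f')$. The claim is trivial
unless $0<D<\infty$. Since $\phi$ is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
|g_f-g_{f'}|\le|(f-f')-P(f-f')|\le2D,\qquad P(g_f-g_{f'})^2\le d^2 .
\end{equation}
Let $b=2D+d\sqrt{n/u}$ and $h=(g_f-g_{f'})/b$. As $|h|\le1$, we may take
$w=h^2$ in (\ref{eq:markov}). With probability at least $1-e^{-u}$, therefore,
\[
Z_f-Z_{f'}\le\frac{d^2}{b}+\frac{bu}{n}\le2d\sqrt{\frac un}+2D\frac un .\qedhere
\]
\end{proof}

\subsection{Bounding the supremum}

The next lemma turns two estimates of this kind into a uniform one. Its proof,
in the Appendix, consists of one union bound and one telescoping sum.

\begin{lemma}\label{lem:chain}
Let $d_1,d_2$ be pseudometrics on $T$, and let $(Y_s)_{s\in T}$ be a real
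process whose paths are continuous for $d_1+d_2$. Let $a\in\R$ and
$\delta\in(0,1/3)$. Suppose that, for all $s,s'\in T$ and $u\ge1$,
\[
\PROB\{Y_s>a\}\le\delta^3,\qquad
\PROB\bigl\{Y_s-Y_{s'}>\sqrt u\,d_2(s,s')+u\,d_1(s,s')\bigr\}\le e^{-u}.
\]
Then, with probability at least $1-\delta$,
\[
\sup_{s\in T}Y_s\le a+6\bigl(\gamma_2(T,d_2)+\gamma_1(T,d_1)\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (\ref{eq:lip}), $|Z_f-Z_{f'}|\le4D(f,f')$, so $Z$ has continuous paths. By
Lemma~\ref{lem:tails}, we may apply Lemma~\ref{lem:chain} to $Z$ with
$d_2=2d/\sqrt n$ and $d_1=2D/n$. Since
\[
6\bigl(\gamma_2(\F,d_2)+\gamma_1(\F,d_1)\bigr)
=12\biggl(\frac{\gamma_2(\F,d)}{\sqrt n}+\frac{\gamma_1(\F,D)}n\biggr)=Q,
\]
the probability (\ref{eq:goal}) is at most $\delta$.
\end{proof}

For the empirical distance we add the classical symmetrization argument, as
is done in \cite{BJL}. We use Hoeffding's inequality \cite{Hoe}: for
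independent uniform signs $\ep_i$, real numbers $c_i$ and $u>0$, one has
$\PROB\{\sum_i\ep_ic_i>(2u\sum_ic_i^2)^{1/2}\}\le e^{-u}$.

\begin{proof}[Proof of Theorem~\ref{thm:emp}]
Let $M=\max(\Gamma_\delta,\diam_d\F)$ and $\tau=M\sqrt{\ell/n}$, so that
$Q=68\tau$. Fix $f_0\in\F$, take signs $\ep_i$ independent of the sample, and
set
\[
h_f=g_f-g_{f_0},\qquad R_f=\frac1n\sum_{i=1}^n\ep_ih_f(X_i),\qquad
\rho(f,f')=|m_f-m_{f'}| .
\]
The means $m_f$ lie in an interval of length $M$. Cutting it into $2^{2^k}$
equal parts at each level $k\ge1$ shows that
$\gamma_1(\F,\rho)\le M(1+\sum_{k\ge1}2^{k-2^k})\le2M$.

Condition on a sample with $\gamma_2(\F,\dX)\le M$; in particular,
$\dX\le M$ on $\F$. Since $|h_f-h_{f'}|\le|f-f'|+\rho(f,f')$, the paths of $R$
are continuous for $\dX+\rho$, and Hoeffding's inequality gives
\[
\PROB_\ep\Bigl\{R_f-R_{f'}>\sqrt{2u/n}\,\bigl(\dX(f,f')+\rho(f,f')\bigr)\Bigr\}
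\le e^{-u}.
\]
Taking $f'=f_0$ and $u=6\ell$ yields $\PROB_\ep\{R_f>7\tau\}\le\delta^6$. As
$\sqrt u\le u$ for $u\ge1$, Lemma~\ref{lem:chain} applies with
$d_2=\sqrt{2/n}\,\dX$, $d_1=\sqrt{2/n}\,\rho$, and with $(7\tau,\delta^2)$ in
place of $(a,\delta)$. The bound it provides is at most
$7\tau+18M\sqrt{2/n}\le33\tau$. Removing the conditioning,
\[
\PROB\Bigl\{\sup_fR_f>33\tau\Bigr\}\le\delta^2+\delta/8 .
\]

Let $P_n'$ be the empirical measure of an independent second sample. By
(\ref{eq:lip}), $Ph_f^2\le M^2$, so Chebyshev's inequality gives
$\PROB\{(P_n'-P)h_f\le2\tau\}\ge3/4$ for each $f$. Apply this, conditionally
on the first sample, to an $f$ with $(P_n-P)h_f>68\tau$ if there is one. This
gives the first inequality in
\[
\frac34\,\PROB\Bigl\{\sup_f(P_n-P)h_f>68\tau\Bigr\}
\le\PROB\Bigl\{\sup_f(P_n-P_n')h_f>66\tau\Bigr\}
\le2\,\PROB\Bigl\{\sup_fR_f>33\tau\Bigr\}.
\]
For the second, exchange the $i$th points of the two samples whenever
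$\ep_i=-1$. This preserves their joint law and turns $(P_n-P_n')h_f$ into a
sum of two processes, each distributed as $R$.

Finally, $Z_f=Z_{f_0}+(P_n-P)h_f$, and $\PROB\{Z_{f_0}>a\}\le\delta^3$ by
Lemma~\ref{lem:tails}. Hence (\ref{eq:goal}) is at most
$\delta^3+\frac83(\delta^2+\delta/8)\le4\delta/3$.
\end{proof}

\section{An application to $k$-means clustering}\label{sec:app}

Let $X$ take values in $\R^p$, with $\EXP\|X-\EXP X\|^2\le V$. To centers
$C=(c_1,\ldots,c_k)$ in the Euclidean ball of radius $r$ about the origin,
associate the loss $f_C(x)=\min_j\|x-c_j\|$. Let $\F$ be the class of these
losses, so that $m_{\wh f}-m^*$ is the excess distortion of the selected
centers relative to the best ones in the ball.

\begin{cor}
There is a universal constant $c$ with the following property. Let $n\ge kp$,
$\delta\in(0,1/3)$ and $\alpha=\sqrt{2\log(\delta^{-1})/(nV)}$. Then, with
probability at least $1-2\delta$,
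\[
m_{\wh f}-m^*\le10\sqrt{\frac{2V\log(\delta^{-1})}{n}}+cr\sqrt{\frac{kp}{n}},
\]
provided that the right-hand side is at most $1/\alpha$.
\end{cor}

\begin{proof}
Each $f_C$ is $1$-Lipschitz, so
$\Var f_C(X)\le\EXP(f_C(X)-f_C(\EXP X))^2\le V$. Also
$D(f_C,f_{C'})\le\max_j\|c_j-c_j'\|$. Thus the number $N(\epsilon)$ of
$D$-balls of radius $\epsilon$ needed to cover $\F$ is at most
$(3r/\epsilon)^{kp}$ for $\epsilon<r$, and equals $1$ for $\epsilon\ge r$.
Now $\gamma_\beta(\F,D)$ is at most a universal multiple of
$\int_0^\infty(\log N(\epsilon))^{1/\beta}\,d\epsilon$; see
\cite[Section~1.2]{Tal}. As $d\le D$, it follows that $\gamma_2(\F,d)$ and
$\gamma_1(\F,D)$ are at most universal multiples of $r\sqrt{kp}$ and $rkp$.
Apply Theorem~\ref{thm:main} with $v=V$.
\end{proof}

For fixed $r$, and with a different $\alpha$, the corresponding bound in
\cite{BJL} has order $\log(\delta^{-1})(\sqrt{Vk/n}+\sqrt{kp/n})$. For the
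squared distortion, sub-Gaussian bounds based on median-of-means estimators
are given by Klochkov, Kroshnin and Zhivotovskiy \cite{KKZ}.

\section*{Appendix: The chaining lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We may assume that $\gamma=\gamma_2(T,d_2)+\gamma_1(T,d_1)$ is finite. Fix
$\eta>0$ and take a nearly optimal admissible sequence for each functional.
Let $\A_k$ be the common refinement of their $k$th partitions. The $\A_k$ are
successively finer, $\A_k$ has at most $4^{2^k}$ cells, and for every
$s\in T$,
\[
\sum_{k\ge0}\Delta_k(s)\le\gamma+\eta,\qquad\text{where }
\Delta_k(s)=2^{k/2}\diam_{d_2}A_k(s)+2^k\diam_{d_1}A_k(s).
\]
Choose a point in each cell, and let $\pi_ks$ be the point chosen in $A_k(s)$.
Then $\pi_ks\to s$ for $d_1+d_2$. In particular, $\sup_sY_s$ is a supremum
over the countably many chosen points, and so is measurable.

Let $j\ge0$ be the integer with $2^j\le\log(\delta^{-1})<2^{j+1}$. Consider,
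for all $s\in T$, the inequalities
\begin{equation}\label{eq:links}
Y_{\pi_js}\le a\quad(\text{level }j),\qquad
Y_{\pi_ks}-Y_{\pi_{k-1}s}\le6\Delta_{k-1}(s)\quad(\text{level }k>j).
\end{equation}
The inequality of level $k$ depends on $s$ only through the cell $A_k(s)$, and
it fails with probability at most $\delta e^{-2\cdot2^k}$. For $k=j$ this is
because $\delta^3\le\delta e^{-2\cdot2^j}$. For $k>j$, both points lie in
$A_{k-1}(s)$, so the increment bound with $u=6\cdot2^{k-1}$ gives a failure
probability of at most $e^{-3\cdot2^k}\le\delta e^{-2\cdot2^k}$. Writing
$q=4/e^2<0.55$, the probability that some inequality in (\ref{eq:links}) fails
is therefore at most
\[
\delta\sum_{k\ge0}q^{2^k}\le\delta\Bigl(q+\frac{q^2}{1-q^2}\Bigr)<\delta .
\]
If none fails, adding them up gives
$Y_s=\lim_kY_{\pi_ks}\le a+6(\gamma+\eta)$ for every $s\in T$. Now let
$\eta\downarrow0$.
\end{proof}

\end{document}
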